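# The Value of Knowing the User in Content Selection with Disengagement

Claude

*Autonomous unpublished manuscript*

## Abstract

An app that knows how a user's engagement responds to satisfaction can decide whether that user is worth subsidizing. An app that does not know must pay to find out. We determine what this knowledge is worth in the content selection model of Calvano, Haghtalab, Vitercik and Zhao.

The answer is governed by the catalog's *break-even ratio* $a$: the fastest rate at which the app can raise satisfaction without losing money, divided by the fastest rate at which it can raise satisfaction at all. Let $H=1/(1-\gamma)$ be the app's horizon and let $0<a<1$. We give one policy that uses no information about the user and earns $\Omega(s^{1/a}H)$ whenever an informed app earns $sH$. This power law is tight at every level of friction, and the worst-case value of personalization is $\Theta(H^{1-a})$.

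We obtain two further results for linear catalogs. First, dividing users into $k\ge2$ segments reduces the gap to $O(\max\{1,\sqrt{H^{1-a}/k}\})$, which is tight under complete friction. Second, the optimal approximation ratio for online learning over an adversarial sequence of users is $\Theta(H^{a-1})$. The previously stated ratio of $1/2$ is therefore not attainable in general.

## 1 Introduction

Apps often lose money on a user in order to keep them. Calvano, Haghtalab, Vitercik and Zhao [CHVZ24] model this decision. Each piece of content yields revenue, possibly negative, and changes the user's accumulated satisfaction. A *demand function* converts satisfaction into a probability of engagement, and *friction* makes absent users less likely to return.

The planning results of [CHVZ24] assume that the demand function is known, while their learning results compete with a single policy shared by all users. The distance between these two benchmarks is not addressed there, and it is not obvious that it should be large. The app watches the user over a long horizon, and every absence reveals something about demand. On the other hand, demand at high satisfaction can only be observed after paying to get there. We therefore ask:

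> *How much revenue does an app lose by not knowing its user's demand function, and which feature of its content determines the loss?*

Our contributions are as follows.

**A tight power law.** We show that the loss is determined, up to constants, by the break-even ratio $a$. For $0<a<1$, a policy that breaks even for a random number of interactions and then takes profit satisfies
$$\frac{\text{payoff}}{H}\ \gtrsim\ \Big(\frac{\text{informed optimum}}{H}\Big)^{1/a}$$
for every demand function (Theorem 3.1). The catalog may be nonlinear and its effects may be random. No policy does better in the worst case, even if it knows the population, the population has two types, and it adapts to the user's absences (Theorem 3.2).

**The value of coarse information.** For linear catalogs, we determine how the worst-case loss under complete friction falls with the number of user segments (Theorem 4.1). The first bit of information takes the square root of the gap. Each further bit gains only a constant factor.

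**The optimal ratio for online learning.** For linear catalogs with $a<1$, the best approximation ratio against adversarial users is $\Theta(H^{a-1})$, and it is attained without any learning (Theorem 4.3). Theorem 3.7 of [CHVZ24] states a ratio of at least $1/2$ for this problem. Example 4.4 gives an instance where even $1/8$ is impossible.

### 1.1 Related work

**Disengagement.** The model and its reformulation by variable discount rates are from [CHVZ24]. Aflaki and Popescu [AP14] study retention when customer types are known. Schmit and Johari [SJ18] study a platform that loses a user on crossing an unknown threshold, and Ben-Porat et al. [BCL+22] study bandits in which users of unknown type may depart. These works find or learn the best policy for a given state of information. We compare the best policies across states of information.

**The value of personalization.** Worst-case comparisons of personalized and uniform decisions are well developed for pricing [EGH21, BCW22]. The closest dynamic results are those of Freund and Hssaine [FH21], who show that the gap can be unbounded for retention incentives, and of Hssaine, Hu and Pike-Burke [HHP25], who bound it by $\pi^2/6$ for points-based rewards programs. We know of no earlier nontrivial bound for the model of [CHVZ24].

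**Techniques.** Our hard users are dynamic analogues of the equal-revenue distribution from auction theory. The online lower bound uses Littlestone's bisection adversary for thresholds [Lit88]. Cesa-Bianchi et al. [CCC+21] used an adversary of this kind to prove linear regret in bilateral trade.

## 2 Modeling Content Selection with Unknown Demand

We use the model of [CHVZ24].

1. The user's state starts at $0$, and the user is present at the first timestep.
2. When the user is present, the app shows some content $i$ from a known catalog $\mathcal I$. It earns revenue with mean $r_i$, and the state increases by an experience $E_i$ with mean $e_i$. Draws are independent across interactions.
3. A user in state $x$ is present at the next timestep with probability $f(x)$ if present now, and $(1-c)f(x)$ otherwise. The demand function $f:\mathbb R\to[0,1]$ is non-decreasing, and $c\in[0,1]$ is the friction.

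A policy may randomize and use the entire history. Its payoff $J_f(\pi)$ is its expected revenue, discounted by $\gamma\in(0,1)$ per timestep. Write $H=1/(1-\gamma)$ and $\mathrm{OPT}_f=\sup_\pi J_f(\pi)$. A *population* $\mu$ is a distribution over demand functions. Its personalized and anonymous payoffs are
$$\mathrm{PER}(\mu)=\mathbb E_{f\sim\mu}\,\mathrm{OPT}_f,\qquad \mathrm{ANON}(\mu)=\sup_\pi\mathbb E_{f\sim\mu}J_f(\pi).$$

### 2.1 The Break-Even Ratio

A *mixture* is a distribution over content, sampled afresh at each interaction. Its *drift* and *revenue* are the averages of $e_i$ and $r_i$. We make three assumptions throughout.

- Experiences are bounded: $|E_i|\le B$.
- Either $\mathcal I$ is finite, or experiences are deterministic and $\{(e_i,r_i)\}_{i\in\mathcal I}$ is compact.
- Some mixture has positive drift and positive revenue. We fix one and call it the *harvest mixture*.

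Scale states so that $\max_i e_i=1$, which gives $B\ge1$. Fix a content attaining this maximum and call it the *fastest content*. Let $\bar r=\max_i|r_i|$.

**Definition 2.1.** The *break-even ratio* $a\in(0,1]$ is the largest drift of a mixture with nonnegative revenue. We fix a maximizer and call it the *break-even mixture*.

Thus $a<1$ exactly when every content with $e_i=1$ loses money. The symbols $\lesssim$, $\gtrsim$, $\asymp$, $O$ and the word "constant" allow dependence on the catalog only, and never on $f$, $\gamma$ or $c$.

### 2.2 From Discounting to Survival

Read $1-\gamma$ as the probability that the process ends at each timestep. By [CHVZ24, Theorem 2.2], a user left in state $x$ then survives to another interaction with probability
$$\beta(x)=\frac{\gamma(1-\gamma c)f(x)}{1-\gamma+\gamma(1-c)f(x)}.$$
For every $c$, the right side is an increasing bijection from $f(x)\in[0,1]$ to $[0,\gamma]$. We may therefore specify a user by any non-decreasing $\beta:\mathbb R\to[0,\gamma]$. We call $\lambda=-\log\beta$ the *hazard*.

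A policy is *blind* if it ignores the timing of interactions. This includes the *simple* policies of [CHVZ24], which depend only on the current state. Let $i_t$ be the $t$-th content shown and $x_t$ the resulting state, with $x_0=0$. For a blind policy,
$$J_f(\pi)=\mathbb E\sum_{t\ge0}w_t\,r_{i_{t+1}},\qquad w_t=\prod_{s=1}^t\beta(x_s),\tag{1}$$
where the trajectory is generated as if the user never left.

Given survival, the length of an absence has a law that depends only on the current value $f(x)$. So for a *fixed* $f$, any policy has the same payoff as a blind policy that simulates these lengths. If two demand functions agree below a level $n$, the two simulations agree until the state first reaches $n$.

## 3 A Power Law for Uninformed Content Selection

Our main results are the following matching bounds.

**Theorem 3.1.** *Let $a<1$. There is a blind policy $\hat\pi$, depending only on the catalog and $\gamma$, such that for every $f$ and $c$,*
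$$J_f(\hat\pi)\gtrsim1\qquad\text{and}\qquad \mathrm{OPT}_f\lesssim H^{1-a}J_f(\hat\pi)^a .$$

**Theorem 3.2.** *Let $a<1$. There is a constant $q>0$ such that, for every $c$ and every $v\in[B,qH]$, some population with two types satisfies*
$$\mathrm{ANON}(\mu)\lesssim v\qquad\text{and}\qquad\mathrm{PER}(\mu)\gtrsim H^{1-a}v^a .$$

By Jensen's inequality, Theorem 3.1 gives $\mathrm{PER}\lesssim H^{1-a}\mathrm{ANON}^a$ for every population. Theorem 3.2 shows that this is tight over the whole range of $\mathrm{ANON}$, from order $1$ to order $H$. Taking $v=B$ gives the worst ratio.

**Corollary 3.3.** *If $a<1$, then $\sup_\mu \mathrm{PER}(\mu)/\mathrm{ANON}(\mu)\asymp H^{1-a}$ for every friction $c$.*

When $a=1$, the proof of Theorem 3.1 applies with any $a'\in(0,1)$ in place of $a$, so the ratio is $H^{o(1)}$.

### 3.1 Breaking Even for a Random Time

Crossing a range of states at speed $a$ instead of speed $1$ takes $1/a$ times as many interactions. This turns a survival probability $s$ into roughly $s^{1/a}$, and it costs nothing. Our policy is built on this observation.

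> **Algorithm 1** (the policy $\hat\pi$, for a small constant $\varepsilon$).
>
> With probability $1-\varepsilon$, show the highest-revenue content forever. Otherwise:
> 1. Run the opening of Lemma 3.6.
> 2. Draw $n\in\{1,\dots,\lceil H\rceil\}$ with probability proportional to $n^{-a}$, and show the break-even mixture $n$ times.
> 3. Show the harvest mixture forever.

The analysis uses three lemmas. The first shows that the app need not know when to stop climbing.

**Lemma 3.4.** *Let $b_1,\dots,b_t\in(0,1)$ and $G_n=b_1\cdots b_n$. Then $\sum_{n=1}^t G_n/(1-b_n)\ge t^2G_t$.*

*Proof.* With $G_0=1$, the reciprocal of the $n$-th term is $1/G_n-1/G_{n-1}$. The reciprocals thus sum to at most $1/G_t$. Apply Cauchy–Schwarz. ∎

The second lemma shows that noise costs only constant factors when the hazard is small. Call $g:(0,\infty)\to[0,1]$ *tame* if it is non-increasing and $g(z)\le z^{-3/4}$. Extend it to $z\le0$ by the value $g(0+)$. Let $S_s$ be the total experience of the first $s$ interactions.

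**Lemma 3.5.** *(i) For every blind policy, tame $g$ and $t\geq 1$,*
$$\mathbb E\exp\Big(-\sum_{s=1}^t g(B+S_s)\Big)\lesssim\exp\Big(-\sum_{s=1}^tg(s)\Big).$$
*(ii) Fix $u\in(0,1]$ and a mixture with drift at least $u$. There is an increasing sequence $z_s\in[us/2,us]$ such that, when the mixture is shown repeatedly, the event that $S_s\ge z_s$ for all $s\ge1$ has positive probability. Moreover, for every tame $g$ and every $t$,*
$$\sum_{s=1}^tg(z_s)\le\frac1u\sum_{s=1}^tg(s)+O(1).$$

The constants in (ii) depend on $u$ and the mixture. We apply it only to the fastest content and our two fixed mixtures.

Where the hazard is large, noise does matter, since risky content may be the best way to rescue a user who is about to leave. The third lemma handles this region by guessing. An *opening* is a blind policy that stops after a random number $\sigma\ge0$ of interactions.

Call a half-line $U\subseteq[0,\infty)$ with left endpoint $y$ *admissible* if $\lambda\le1$ on $U$, and either $0\in U$ or $\lambda\ge(1+y)^{-3/4}$ outside $U$. Let $\tau$ be the first index with $x_\tau\in U$. Let $P(U)$ be the supremum of $\mathbb E[w_\tau;\tau<\infty]$ over blind policies.

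**Lemma 3.6.** *Let $a<1$. There is an opening, depending only on the catalog, such that $\mathbb E\sigma<\infty$ and, for every user and every admissible $U$,*
$$\mathbb E[w_\sigma;\,x_\sigma\in U]\gtrsim P(U)^{1/a}.$$

Lemmas 3.5 and 3.6 are proved in Appendix A.

*Proof of Theorem 3.1.* Let $Q\ge0$ be the expected revenue of step 3, given that steps 1–3 are run. The greedy branch earns at least $\max_ir_i>0$. In expectation, step 1 loses at most $\bar r\,\mathbb E\sigma$ and step 2 loses nothing. For a small enough constant $\varepsilon$, we therefore have $J_f(\hat\pi)\ge\varepsilon(1+Q)$.

Let $p_t$ be the supremum of $\mathbb Ew_t$ over blind policies. We claim that
$$p_t^{1/a}\lesssim(1+Q)\,H^{1-a}\,t^{a-2}\qquad(1\le t\le\lceil H\rceil).\tag{2}$$
This is immediate if $t$ is at most a constant or if $p_t\le t^{-2}$. So assume that $t$ is large and $p_t>t^{-2}$, and put $t'=\lfloor t/2\rfloor$.

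*Locating the region of small hazard.* Since $p_t\le\beta(Bt)^t$, we have $\lambda(Bt)\le 2(\log t)/t\le(1+3Bt)^{-3/4}$. Define
$$U=\{x\ge0:\ \lambda(x')\le(1+x')^{-3/4}\text{ for all }x'\in[x,3Bt]\}.$$
This half-line contains $Bt$, so its left endpoint satisfies $y\le Bt$. Also $\lambda\le1$ on $U$. If $x\ge0$ lies outside $U$, some $x'\in[x,y]$ violates the defining inequality, and then $\lambda(x)\ge\lambda(x')>(1+y)^{-3/4}$. If $0\notin U$, monotonicity extends this bound to $x<0$. Hence $U$ is admissible.

Put $g(z)=\lambda(y+z)$ for $0<z\le2Bt$ and $g(z)=0$ for larger $z$. Then $g$ is tame and $\lambda(x)\ge g(x-y)$ for all $x$. Let $\Phi=\sum_{s=1}^{t'}g(s)$.

*Bounding the informed app.* Suppose that $0\notin U$. Every $x_s$ with $s<y/B$ lies outside $U$, so
$$t^{-2}<p_t\le\exp\big(-(y/B-1)(1+y)^{-3/4}\big).$$
Thus $1+y\lesssim\log^4t$. It follows that any path with $\tau>t'$ has
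$$w_t\le\exp\big(-t'(1+y)^{-3/4}\big)\le t^{-2}/2\le p_t/2.$$
If $0\in U$, there are no such paths. On the other paths $x_\tau\le y+B$, and we apply Lemma 3.5(i) to the $t'$ interactions after $\tau$. This gives $p_t\le p_t/2+O(P(U)e^{-\Phi})$, so
$$p_t\lesssim P(U)\,e^{-\Phi}.\tag{3}$$

*Bounding Algorithm 1.* Take the sequence $z_s$ of Lemma 3.5(ii) for the break-even mixture, with $u=a$. For $s\le t'$ put $b_s=\beta(y+z_s)=e^{-g(z_s)}$, and define $G_n$ as in Lemma 3.4. Then $G_{t'}\gtrsim e^{-\Phi/a}$.

Suppose the opening ends in $U$ and $n\le t'$. By Lemma 3.5(ii), with constant probability the gains in step 2 stay above $(z_s)$ and the state in step 3 never falls below its starting point. On this event, the interactions of step 3 have total weight at least $w_\sigma G_n/(1-b_n)$.

The expected revenue of step 3 is a positive constant times its expected total weight. Each $n\le t'$ is drawn with probability $\gtrsim H^{a-1}t^{-a}$. Lemmas 3.6 and 3.4 now give
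$$Q\gtrsim P(U)^{1/a}H^{a-1}t^{-a}\sum_{n=1}^{t'}\frac{G_n}{1-b_n}\gtrsim H^{a-1}t^{2-a}\big(P(U)e^{-\Phi}\big)^{1/a}.$$
Together with (3), this proves (2).

*Summing over $t$.* With $\kappa=(1-a)^2$, inequality (2) yields
$$p_t\lesssim J_f(\hat\pi)^a\,H^{1-a}\cdot t^{\kappa-1}H^{-\kappa}\qquad(1\le t\le\lceil H\rceil).\tag{4}$$
The factors $t^{\kappa-1}H^{-\kappa}$ sum to $O(1)$ over this range. Since $p_{t+1}\le\gamma p_t$, the terms with $t>\lceil H\rceil$ sum to at most $Hp_{\lceil H\rceil}$. By (1),
$$\mathrm{OPT}_f\le\bar r\sum_{t\ge0}p_t\lesssim H^{1-a}J_f(\hat\pi)^a. \qquad ∎$$

### 3.2 Equal-Revenue Users

For the lower bound we construct a user on whom no investment does better than pay for itself. The convex hull of $\{(e_i,r_i)\}$ misses the open quadrant $\{e>a,\ r>0\}$, so a line through $(a,0)$ separates the two. The line is not vertical because $a<1$, and not horizontal because $\max_ir_i>0$. Hence there is a constant $\nu>0$ with
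$$r_i\le\nu(a-e_i)\qquad\text{for all }i.\tag{5}$$
For $v\ge B$, define
$$\rho_v(x)=\frac{x+v}{x+v+a}\quad(x\ge0),\qquad\rho_v(x)=0\quad(x<0).$$

**Lemma 3.7.** *Let $n>0$, suppose $\beta\le\rho_v$ below $n$, and let $\tau$ be the first index with $x_\tau\ge n$. Every blind policy satisfies*
$$\mathbb E\Big[\sum_{t<\tau}w_tr_{i_{t+1}}+\mathbf 1\{\tau<\infty\}\,w_{\tau-1}\,\nu(x_\tau+v)\Big]\le\nu(v+a).$$

*Proof.* For $t\ge1$ let $M_t=\sum_{s<t}w_sr_{i_{s+1}}+\nu w_{t-1}(x_t+v)$. By (5), $\mathbb EM_1\le\nu(v+a)$. Also by (5), the conditional expectation of $M_{t+1}-M_t$ given the first $t$ interactions is at most
$$\nu w_{t-1}\big[\beta(x_t)(x_t+v+a)-(x_t+v)\big].$$
Suppose $t<\tau$ and $w_{t-1}>0$. Then $x_{t-1}\ge0$, so $x_t+v\ge0$, and the bracket is nonpositive because $\beta(x_t)\le\rho_v(x_t)$. Thus $M_{t\wedge\tau}$ is a supermartingale. Since $w_t\le\gamma^t$ and $|x_t|\le Bt$, it is bounded and converges to the quantity in the statement. ∎

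*Proof of Theorem 3.2.* Let $q\le a/2$ be a small constant. Put $Z=qH$ and $n=2\bar rZ/(\nu a)$. The two types are
$$\beta_0(x)=\min\Big\{\rho_v(x),\frac Z{Z+a}\Big\},\qquad\beta_1(x)=\begin{cases}\beta_0(x)&x<n,\\ \gamma&x\ge n,\end{cases}$$
and type 1 has probability $q$. Both are valid users, since $H\ge2$ and $Z/a\le H-1$ imply $Z/(Z+a)\le\gamma$.

*The anonymous payoff.* The types generate the same histories, absences included, up to and including interaction $\tau$. After it, the expected number of further interactions is at most $H$ for type 1 and at most $Z/a$ for type 0. The expected continuation payoff is therefore at most
$$\bar r(qH+Z/a)\le\nu n\le\nu(x_\tau+v).$$
Lemma 3.7 gives $\mathrm{ANON}(\mu)\le\nu(v+a)$.

*The personalized payoff.* Show type 1 the fastest content until the state reaches $n$, and then the harvest mixture. No constant in the next two estimates depends on $q$. Put $D=(v/Z)^a$. The function $g(z)=\log(1+a/(z+v))$ is tame, and
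$$\exp\Big(-\sum_{s=1}^tg(s)\Big)\asymp\Big(\frac v{v+t}\Big)^a .$$

The climb costs at most $\bar r\sum_t\mathbb Ew_t$, with weights computed from $\beta_0$. By Lemma 3.5(i), the $t$-th term is $O((v/(v+t))^a)$. Each term is also at most $Z/(Z+a)$ times its predecessor. Using the first bound for $t\le\lceil Z\rceil$ and the second afterwards, the cost is $O(DZ)$.

By Lemma 3.5(ii) with $u=1$, with constant probability $x_s\ge z_s\ge s/2$ throughout the climb. Then $\tau\le2n+1$ and $\lambda(x_s)\le g(z_s)+a/Z$ for $s\le\tau$, so $w_\tau\gtrsim D$. With constant probability the harvest then keeps the state at least $n$ forever, so it earns $\gtrsim DH$ in expectation.

For small enough $q$, the cost $O(qDH)$ is less than half of this gain. Type 0 has a positive optimum, so $\mathrm{PER}(\mu)\gtrsim qDH\gtrsim H^{1-a}v^a$. ∎

## 4 Segmentation and Learning in Linear Settings

We now specialize to the linear setting of [CHVZ24], where $E_i=C_E-i$ and $r_i=C_R+i$. We use the catalog $[2C_E-K,K]$ of their Theorem 3.7. After dividing states and revenues by $K-C_E$, the app chooses any experience $e\in[-1,1]$ and earns $a-e$, where
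$$a=\frac{C_R+C_E}{K-C_E}.$$
We assume $0<a<1$. Then $a$ is the break-even ratio and $B=\nu=1$. For instance, the Instagram example in [CHVZ24] has $a=1/6$.

Summing (1) by parts shows that a trajectory has payoff
$$a+\sum_{t\ge1}w_{t-1}(1-\beta(x_t))\,\phi(x_t),\qquad\phi(x)=\frac{a\beta(x)}{1-\beta(x)}-x.\tag{6}$$
The coefficients sum to one, so the sum is the expectation of $\phi$ at the state where the user is lost.

### 4.1 The Value of a Few Segments

An app that may divide its users into $k$ segments, with one policy for each, earns
$$\mathrm{SEG}_k(\mu)=\sup_{\pi^1,\dots,\pi^k}\mathbb E_{f\sim\mu}\max_{j\le k}J_f(\pi^j).$$

**Theorem 4.1.** *For every $k\ge2$ and every friction $c$,*
$$\sup_\mu\frac{\mathrm{PER}(\mu)}{\mathrm{SEG}_k(\mu)}\lesssim\max\Big\{1,\sqrt{H^{1-a}/k}\Big\}.$$
*The bound is tight up to a constant when $c=1$. It is tight for every $c$ if the $k$ policies must be blind.*

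By Corollary 3.3, the same ratio has order $H^{1-a}$ when $k=1$. A second segment helps so much because a subsidy can now be withheld from the users on whom it would lose money.

Let $\pi_n$ play $e=1$ for $n$ interactions and $e=0$ afterwards. In the linear setting $p_n=\beta(1)\cdots\beta(n)$, so
$$V_n:=J_f(\pi_n)=-(1-a)\sum_{s=0}^{n-1}p_s+\frac{a\,p_n}{1-\beta(n)}.\tag{7}$$
Since $V_n\le p_n(aH-(1-a)n)$ and $V_0>0$, the maximum $M=\max_{n\ge0}V_n$ is attained at some $n\le aH/(1-a)$. The next lemma is proved in Appendix B.

**Lemma 4.2.** $\mathrm{OPT}_f\le1+2V_0/a+M$.

*Proof of Theorem 4.1. Upper bound.* Let the first policy toss a fair coin between $\hat\pi$ and $\pi_0$. Draw the other $k-1$ policies independently, choosing $\pi_m$ for $1\le m\le\lceil H/(1-a)\rceil$ with probability proportional to $m^{\kappa-1}$.

Fix $f$ and let $F$ be the payoff of the first policy. Then $F\gtrsim1+V_0+J_f(\hat\pi)$, so $\mathrm{OPT}_f\lesssim F+M$. Let $V_n=M$. If $n=0$, the first policy already earns a constant fraction of $\mathrm{OPT}_f$, so assume $n\ge1$.

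Put $d=\lfloor M/(4p_n)\rfloor$. By (7), $d(1-\beta(n))\le1/4$, so $d\le H$ and $n+d\le H/(1-a)$. For $n\le m\le n+d$,
$$p_m\ge p_n\big(1-d(1-\beta(n))\big)\ge\tfrac34p_n,\qquad V_m\ge M-(1-a)dp_n-adp_n\ge\tfrac34M.$$
Because $p_m$ is non-increasing, (4) extends to all $m\le\lceil H/(1-a)\rceil$. It shows that one draw equals $m$ with probability $\gtrsim p_m/(FH^{1-a})$. So one draw lands in $[n,n+d]$ with probability
$$\gtrsim\frac{(d+1)p_n}{FH^{1-a}}\gtrsim\frac M{FH^{1-a}}.$$
The best of the $k$ policies therefore has expected payoff
$$\gtrsim F+M\min\Big\{1,\frac{kM}{FH^{1-a}}\Big\}\gtrsim(F+M)\min\Big\{1,\sqrt{k/H^{1-a}}\Big\},$$
by the inequality of arithmetic and geometric means. Average over $f\sim\mu$ and fix the best outcome of the draws.

*Lower bound.* When $c=1$ a user never returns from an absence, so it suffices to treat blind policies. We may assume $H$ is large. Put $Z=aH/4$ and $\beta_*=\min\{\rho_1,\gamma\}$, which equals $\rho_1$ on $[0,2Z]$. The products $p^*_t=\prod_{s=1}^t\beta_*(s)$ satisfy $p_t^*\asymp(1+t)^{-a}$ for $t\le2Z$. As $p^*_{t+1}\le\gamma p^*_t$, we get $\sum_tp^*_t\lesssim H^{1-a}$.

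Split $[Z,2Z)$ into $m=\lceil\sqrt{kH^{1-a}}\rceil$ windows $I_j=[n_j,n_j+d)$ of width $d=Z/m$. Type $j$ has $\beta_j=\beta_*(n_j+d)$ on $I_j$ and $\beta_j=\beta_*$ elsewhere. The types are equally likely.

These users are always lost at a state of at least $-1$. On that range, type $j$ has $\phi\le1$ outside $I_j$ and $\phi\le1+d$ on $I_j$. Also $\phi=1$ on $[0,n_j)$ and $\phi(n_j)=1+d$. By (6), climbing to $n_j$ as fast as possible and staying there earns $\gtrsim dH^{-a}$. Hence
$$\mathrm{PER}(\mu)\gtrsim H^{1-a}/m\gtrsim\sqrt{H^{1-a}/k}.$$

Now fix any trajectory. On $I_j$ we have $1-\beta_j\le1/Z$ and $\beta_j/\beta_*\le1+1/Z$. Since $I_j$ contains at most $Z+1$ integers, the weights of type $j$ satisfy $w_t\le\prod_{s=1}^t\beta_j(s)\lesssim p_t^*$. Write $J_j$ for the payoff on type $j$. The windows are disjoint, so (6) gives
$$\sum_{j=1}^m(J_j-a-1)^+\lesssim\frac dZ\sum_{j=1}^m\ \sum_{t:\,x_t\in I_j}p^*_{t-1}\lesssim\frac{H^{1-a}}m .$$
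By convexity, this also holds for randomized blind policies. Thus $\mathrm{SEG}_k(\mu)\le a+1+O(kH^{1-a}/m^2)=O(1)$. ∎

### 4.2 Online Learning of Content Selection Policies

Users $f_1,\dots,f_N$ now arrive in sequence, and the app chooses a policy $\pi^j$ before meeting user $j$. Call $\alpha$ *achievable* if some algorithm guarantees, for all sequences,
$$\mathbb E\sum_{j=1}^NJ_{f_j}(\pi^j)\ge\alpha\sup_{\pi\text{ simple}}\sum_{j=1}^NJ_{f_j}(\pi)-o(N).$$

**Theorem 4.3.** *For every friction $c$, the supremum of the achievable ratios is $\Theta(H^{a-1})$. The impossibility holds even if $f_j$ is revealed after round $j$ and all demand functions are constant on each side of a common bounded interval.*

*Proof.* By Theorem 3.1, always using $\hat\pi$ achieves a ratio $\gtrsim H^{a-1}$ with no additive loss.

For the converse we may assume $H$ is large. Take $\beta_0,\beta_1,q,Z,n$ from the proof of Theorem 3.2, with $v=1$. Let $\xi_1,\dots,\xi_N$ be independent Bernoulli$(q)$ variables, and define
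$$\theta_1=a/2,\qquad\theta_{j+1}=\theta_j+(2\xi_j-1)\,a\,2^{-j-1}.$$
User $j$ has survival probability $\beta_{\xi_j}(x)\mathbf 1\{x\ge\theta_j\}$.

The threshold $\theta_j$ is determined by earlier rounds, and $\xi_j$ is independent of them. Given the past, the two possible users agree below $n$ and lie below $\rho_1$ there. The argument for the anonymous payoff in Theorem 3.2 therefore applies, and the app earns at most $1+a$ per round in expectation.

In hindsight, $\theta^*=\theta_{N+1}\in(0,a)$ satisfies $\theta^*>\theta_j$ if $\xi_j=1$ and $\theta^*<\theta_j$ if $\xi_j=0$. Consider the simple policy that first moves to $\theta^*$, then climbs at full speed until the state is at least $n$, and then holds.

Every user with $\xi_j=0$ leaves after the first interaction, having paid $a-\theta^*>0$. For a user with $\xi_j=1$, the climb costs $O(Z^{1-a})$ as before. It is survived with probability at least $\prod_{1\le t\le n+2}\beta_0(t-1)\gtrsim Z^{-a}$, after which holding earns $aH$. For small enough $q$, the net payoff is $\gtrsim H^{1-a}$.

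Averaging the guarantee over the random sequence gives $(1+a)N+o(N)\gtrsim\alpha NH^{1-a}$, so $\alpha\lesssim H^{a-1}$. ∎

**Example 4.4.** Let $C_E=0$, $K=1$, $C_R=a=0.01$ and $H=190{,}000$. Use the construction above with $q=1/20$, $n=200$, and $\beta_0=b:=100/101=\rho_1(0)$ on $[0,\infty)$.

After interaction $\tau$, type 0 yields at most $1.01\,b/(1-b)=101$. Type 1 yields at most $aH+x_\tau+1$, because the experience terms in the revenue telescope and the user is lost at a state of at least $-1$. The average is at most $191+x_\tau/20$, which is at most $x_\tau+1$ since $x_\tau\ge200$. By Lemma 3.7, every algorithm earns at most $1.01$ per user in expectation.

The policy chosen in hindsight earns, per user and in expectation, at least
$$\tfrac1{20}\big(1900\,\gamma\,b^{200}-99(1-b^{200})\big)>8.7.$$
So the ratio $1/8$ is not achievable.

This contradicts Theorem 3.7 of [CHVZ24], which asserts a ratio of at least $1/2$ with $O(\sqrt N)$ additive loss. Its proof lifts the benchmark's trajectory slightly and treats the extra demand as harmless. That step is valid when continuation payoffs are nonnegative, as they are under a single user's optimal policy. A shared policy, however, can have negative continuation payoffs on some users, and then it profits from their departure. Our construction needs a continuum of content and does not contradict their result for three content choices.

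## 5 Discussion

When the content that users like best loses money, the worst-case value of knowing the user is a power of the horizon. Its exponent $1-a$ can be read off the catalog and does not depend on friction. In linear settings, the same exponent governs coarse segmentation and adversarial online learning.

Several questions remain. Our constants depend on the catalog, and for $a=1$ we prove only that the gap is $H^{o(1)}$. We do not treat unbounded experiences, or infinite catalogs with random experiences. Finally, for $c<1$ the lower bound in Theorem 4.1 covers only blind policies. Theorem 3.2 shows that observing absences cannot improve the worst-case order with one segment, but it might do so with two.

## A Omitted Proofs for Section 3

### A.1 Proof of Lemma 3.5

We first prove a deterministic comparison. If $y_s\ge us/2$ and $|y_s-us|\le Ys^{2/3}$ for all $s\ge1$, then every tame $g$ satisfies
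$$\sum_{s\ge1}|g(y_s)-g(us)|\lesssim1+Y.\tag{8}$$
For $h\in(0,1)$, let $\zeta$ be the supremum of $\{z>0:g(z)>h\}$, or $0$ if this set is empty. Then $\zeta\le h^{-4/3}$. If exactly one of $g(y_s)$ and $g(us)$ exceeds $h$, then $\zeta$ lies between $y_s$ and $us$. Hence $s\le2\zeta/u$ and $|us-\zeta|\le Y(2\zeta/u)^{2/3}$. At most $1+O(Yh^{-8/9})$ integers $s$ satisfy this. Integrating over $h\in(0,1)$ proves (8).

*(i)* Let $Y=\sup_{s\ge1}(B+S_s-s)^+/s^{2/3}$. Experiences have conditional mean at most $1$, so Azuma's inequality gives, for $z\ge1$,
$$\Pr(Y>B+z)\le\sum_{s\ge1}\exp\Big(-\frac{z^2s^{1/3}}{8B^2}\Big)\lesssim\exp\Big(-\frac{z^2}{16B^2}\Big).$$
Thus each exponential moment of $Y$ is bounded uniformly over policies. Apply (8) with $u=1$ and $y_s=\max\{s,B+S_s\}$. Since $g(B+S_s)\ge g(y_s)$, we get
$$\sum_{s=1}^tg(B+S_s)\ge\sum_{s=1}^tg(s)-O(1+Y).$$
Negate, exponentiate and take expectations.

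*(ii)* The random walk $S_s-us/2$ has positive drift, so it stays nonnegative forever with some probability $p>0$. By Azuma's inequality as above, there is a constant $Y$ such that $S_s\ge us-Ys^{2/3}$ for all $s$ with probability at least $1-p/2$. Both events hold with probability at least $p/2$.

Take $z_s=s\max\{u/2,\ u-Ys^{-1/3}\}$, which is increasing. By (8), it remains to observe that
$$\sum_{s=1}^tg(us)\le\frac1u\int_0^{t}g\le\frac1u\Big(1+\sum_{s=1}^tg(s)\Big).\qquad ∎$$

### A.2 Proof of Lemma 3.6

With probability $1/2$ the opening is empty, which handles the case $0\in U$. Otherwise it draws an integer $L\ge2$ with probability proportional to $L^{-6}$ and runs an opening $\mathcal O_L$ of length $O(L^4)$, defined below. The expected length is finite.

Fix a user and an admissible $U$ with $0\notin U$ and $P=P(U)>0$. Put $\eta=(1/a-1)/4$ and $L=\lceil\log(4/P)\rceil$. It suffices to show that $\mathcal O_L$ satisfies
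$$\mathbb E[w_\sigma;\,x_\sigma\in U]\gtrsim e^{-(1+3\eta)L},\tag{9}$$
because $L^{-6}e^{-(1+3\eta)L}\gtrsim e^{-L/a}\gtrsim P^{1/a}$.

Choose a blind policy $\pi$ with $\mathbb E[w_\tau;\tau<\infty]\ge P/2$. Call a path *good* if $\tau<\infty$ and $\sum_{s=1}^\tau\lambda(x_s)\le L$. The other paths contribute at most $e^{-L}\le P/4$, so
$$\mathbb E[w_\tau;\text{ good}]\ge P/4\ge e^{-L}.$$
On a good path, admissibility gives $\tau-1\le L(1+y)^{3/4}$, and also $y\le B\tau$. Hence $\tau\le2L(2B\tau)^{3/4}$, so $\tau\le\ell:=\lceil128B^3L^4\rceil$.

**Deterministic experiences.** Let $\mathcal O_L$ show the fastest content a uniformly random number of times in $\{1,\dots,\ell\}$. The path $x_s=s$ dominates every other path. It therefore enters $U$ no later than a good path, and with at least as much weight. The left side of (9) is at least $e^{-L}/\ell$, which suffices.

**Finite catalogs.** We first discretize the user. If $\lambda(\lfloor x\rfloor)\le L$, let $\lambda'(x)$ be this value rounded up to the grid $\{(1+\eta)^j/\ell:j\ge0\}$. Otherwise let $\lambda'(x)=\infty$. Let $U'=\{x:\lfloor x\rfloor\in U\}$. Then $\lambda'\ge\lambda$ and $U'\subseteq U$. Moreover, whenever $x'\ge x+1$,
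$$\lambda(x)\le L\ \Rightarrow\ \lambda'(x')\le(1+\eta)\lambda(x)+1/\ell,\qquad x\in U\ \Rightarrow\ x'\in U'.\tag{10}$$
Let $m=\lceil1/\eta\rceil$. On the states with $|x|\le B(\ell+m+1)$, monotonicity shows that $(\lambda',U')$ is determined by $O(\log L)$ integer thresholds, each with $O(L^4)$ possible values. The pair thus belongs to a list of $\exp(O(\log^2L))$ candidates that does not depend on the user.

The opening $\mathcal O_L$ draws a candidate and an index $j\in\{1,\dots,m\}$ uniformly, and then runs three phases.

1. Show $j$ uniformly random pieces of content.
2. Show the fastest content once.
3. For at most $\ell$ more interactions, follow the policy and stopping rule that maximize the expected weight of stopping in the candidate half-line, with weights computed from the candidate hazard. These are found by backward induction.

Condition on the candidate being $(\lambda',U')$. *Score* a run by its weight, computed with $\lambda$ in phases 1 and 2 and with $\lambda'$ in phase 3, times the indicator that it stops in $U'$. The score is at most $w_\sigma\mathbf 1\{x_\sigma\in U\}$.

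We compare with a reference strategy that knows the user. In phase 1 it follows $\pi$ until the first index $j\ge1$ with $\lambda(x_j)\le\eta L+1$, and it scores zero if $j>m$. In phase 2 it inserts one showing of the fastest content. In phase 3 it resumes $\pi$ as if nothing had been inserted, and stops when the path of $\pi$ has entered $U$ or $\ell$ interactions have passed.

On a good path $j\le\min\{m,\tau\}$. Indeed $\lambda(x_\tau)\le1$, and if $\tau>m$ then one of the first $m$ hazards is at most $L/m\le\eta L$.

The inserted experience has mean $1$, so it is at least $1$ with constant probability, independently of the path of $\pi$. Suppose this happens and the path is good. The inserted interaction has hazard at most $\eta L+1$. By (10), phase 3 stops in $U'$, and its total hazard exceeds that of the corresponding steps of $\pi$ by at most $\eta L+1$. The reference strategy therefore has expected score $\gtrsim e^{-(1+2\eta)L}$.

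Replacing its phase 3 by the optimal one can only raise the expected score. Given the whole run, independent uniform draws reproduce its index $j$ and its phase 1 content with probability at least $1/(m|\mathcal I|^m)$, which is a constant. Accounting for the guess of the candidate, the left side of (9) is
$$\gtrsim\exp\big(-O(\log^2L)\big)\,e^{-(1+2\eta)L}\gtrsim e^{-(1+3\eta)L}.\qquad ∎$$

## B Omitted Proofs for Section 4

### B.1 Proof of Lemma 4.2

The optimal value function is the limit of the iteration
$$W(x)\leftarrow\sup_{|e|\le1}\{a-e+\beta(x+e)W(x+e)\}$$
started at $W=0$. All iterates are nonnegative, so replacing $\beta(x)$ by the larger function $\beta(\lceil x\rceil)$ cannot lower the optimum.

For this modified user, replacing each $x_t$ by $\lceil x_t\rceil$ preserves feasibility and all weights. By (6), it lowers the payoff by at most $1$. On integer states the two users agree. Hence $\mathrm{OPT}_f$ is at most $1$ plus the optimum over steps in $\{-1,0,1\}$.

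A discounted Markov decision process with countably many states, finitely many actions and bounded rewards has a deterministic stationary optimal policy [Put94, Chapter 6]. The trajectory of such a policy takes one of four forms.

1. It stays in $(-\infty,0]$ and earns at most $2/(1-\beta(0))=2V_0/a$.
2. It climbs forever and earns a negative amount.
3. It climbs to some $n\ge1$ and stays there, earning $V_n$.
4. It climbs to some $n\ge1$ and then alternates between $n-1$ and $n$.

In the last case, all states from the $n$-th onward lie in $\{n-1,n\}$. By (6), replacing them all by whichever of the two has the larger $\phi$ cannot lower the payoff. So this trajectory earns at most $\max\{V_{n-1},V_n\}$. In every case the payoff is at most $2V_0/a+M$. ∎
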